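# The Price of Group Fairness in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular Reinforcement Learning (RL) in which the expected returns of all demographic groups must stay within $\epsilon$ of each other in every episode. With $Z$ equally likely groups, $S$ states per group, $A$ actions, horizon $H$, $K$ episodes and an initial policy of fairness margin $\eta$, Satija et al. (2023) obtain a regret whose leading term is $\tilde O(\eta^{-1}H^3\sqrt{Z^3S^3AK})$. We reduce this term to $\tilde O((1+\Lambda)\sqrt{H^3ZSAK})$. Here $\Lambda$ is the *price of fairness*, the rate at which the optimal value falls as the requirement is tightened, and the algorithm does not need to know it. The initial margin enters only an additive term. When the decision maker and the groups share a reward, $\Lambda\le1$ and we recover the minimax rate of unconstrained RL. The result holds for arbitrary group frequencies, and a lower bound matches both of its terms up to logarithmic factors. The optimal algorithm deploys mixtures of Markov policies. A second algorithm deploys only Markov policies, at the cost of a factor $\sqrt{ZS}$ in the leading term.

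## 1 Introduction

A system that learns by making decisions about people affects them long before it has converged. A fairness requirement should therefore cover every policy deployed along the way. Satija et al. (2023) showed that this is compatible with sublinear regret for demographic parity, given one policy that is fair with a known margin $\eta$. Their bound multiplies $\sqrt K$ by $1/\eta$, which suggests that a barely fair starting point slows learning forever. Two examples show why one might expect better.

**Example 1 (Tutoring):** A tutoring system maximizes students' progress and must keep that progress similar across groups. Tightening the tolerance by one unit costs at most one unit of average progress. Keeping a small safety buffer is cheap, however small $\eta$ is.

**Example 2 (Lending to a small group):** A bank must grant similar numbers of loans per applicant in each group, and one group applies rarely. Its returns are estimated slowly. This should affect the bank's long-run regret only if a constraint involving that group is binding.

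### 1.1 Contributions and limitations

We ask: *what determines the regret of learning that is fair in every episode?* The answer involves the largest margin $\rho\ge\eta$ of any policy, and the price $\Lambda_\gamma\le H/\rho$ per unit of tightening the requirement by $\gamma$. For equally likely groups, the bounds compare as follows, up to logarithms. Ours hold for all $\gamma\in(0,\rho]$ at once.

| | Leading term | Additive term |
|---|---|---|
| Satija et al. (2023) | $\frac{H^3}{\eta}\sqrt{Z^3S^3AK}$ | $\frac{H^5Z^5S^3A}{\min\{\eta,\eta^2\}}$ |
| Theorem 4.1 (Markov policies) | $(1+\Lambda_\gamma)\sqrt{H^3Z^2S^2AK}$ | $\frac{H^4Z^2S^2A}{\min\{\eta^2,\rho\gamma\}}$ |
| Theorems 3.2 and 3.3 (upper and lower bound) | $(1+\Lambda_\gamma)\sqrt{H^3ZSAK}$ | $\frac{H^4ZSA}{\rho\min\{\eta,\gamma\}}$ |

Section 3 also treats unequal group frequencies and bounds the loss in each individual episode.

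There are three limitations. First, the algorithm of Section 3 draws a Markov policy at random at the start of each episode, and the expected returns in the fairness requirement include this draw. Section 4 avoids the draw, but its bound does not match our lower bound. Second, optimality is proved in the parameter range of Theorem 3.3. Third, we have not optimized constants or logarithms, and we report no experiments.

### 1.2 Related work

Wen et al. (2021) formulate demographic parity in MDPs as a constrained problem. Satija et al. (2023) prove the guarantee that we improve, and Song et al. (2025) extend it to several tasks. For unequal frequencies, Satija et al. (Appendix C.7) multiply each group's return by its frequency inside the constraint. We keep the constraint unweighted.

Our problem is a constrained MDP (Altman, 1999) with $X=ZS$ states. For such MDPs with costs in $[0,1]$, Liu et al. (2021) and Bura et al. (2022) obtain zero violation, and Yu et al. (2024) improve the regret to $\tilde O(H^{2.5}X\sqrt{AK}/\eta+H^5X^3A/\eta^2)$. The closest result is that of Zuo and Stradi (2026). Using mixtures, they obtain $\tilde O(H^3X\sqrt{AK}/\rho+H^5X^3A/(\eta\rho))$, even for adversarial losses, and they prove that the worst-case dependence on $K,\eta,\rho$ is tight. For the fairness problem, we replace $H/\rho$ by the price and also determine the dependence on $H$, $S$, $A$ and the groups. In bandits, Genalti et al. (2025) refine the factor $1/\rho$ through the loss of a known maximum-margin strategy. Liu et al. (2025) learn a feasible final policy with near-optimal sample complexity, but allow violations during learning.

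We borrow several tools:

- mixing an exploratory policy with a safe one (Stradi et al., 2025);
- reaching a target set through unconstrained RL (Miryoosefi et al., 2019), here with the learner of Zhang et al. (2024);
- the center-of-gravity method (Newman, 1965), with dual cutting planes for constrained MDPs appearing in Gladin et al. (2022);
- interval search at geometrically improving accuracy (Agarwal et al., 2011);
- the hard MDPs of Domingues et al. (2021).

Section 4 combines the absorbing state of Brafman and Tennenholtz (2002) with a convexity argument like that of Huang et al. (2023).

## 2 Problem setting in episodic MDPs with subgroups

Each of $Z\ge2$ groups has its own unknown MDP, with $S$ states, $A$ actions, horizon $H$ and step-dependent transitions. There are two unknown mean rewards in $[0,1]$: the individual's reward $r$ and the decision maker's reward $l$. Each is observed with noise $\zeta$ satisfying $\mathbb E e^{\lambda\zeta}\le e^{\lambda^2/4}$ for all $\lambda$, conditionally on the history up to the current action. The noise does not affect transitions.

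A policy assigns to each group a finite mixture of Markov policies. Let $x_z(\pi)$ and $y_z(\pi)$ be the expected returns of group $z$ for $r$ and $l$, and write $c_z(\pi)=(x_z(\pi),y_z(\pi))$. Mixtures and randomized Markov policies attain the same polygon of return pairs (Altman, 1999).

In episode $k$ the learner deploys $\pi^k$, a group $z$ is drawn with known probability $p_z>0$, and one trajectory is observed. Put $p_{\min}=\min_zp_z$ and $J(\pi)=\sum_zp_zy_z(\pi)$.

### 2.1 Introducing the price of fairness

Fix $\epsilon\in(0,H]$. A policy is *fair* if $|x_i(\pi)-x_j(\pi)|\le\epsilon$ for all $i,j$. We keep the assumption of Satija et al.

**Assumption 2.1** (Initial fair policy). *The learner knows a Markov policy $\pi^0$ and a number $\eta>0$ such that $|x_i(\pi^0)-x_j(\pi^0)|\le\epsilon-\eta$ for all $i,j$.*

We tighten the requirement in proportion to each group's statistical error. Let
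$$\omega_z=\tfrac12\sqrt{p_{\min}/p_z},\qquad \bar\omega=\sum_zp_z\omega_z,\qquad\omega_{\min}=\min_z\omega_z .$$

**Definition 2.1** (Slack and price). *A policy has slack $s\in\mathbb R$ if $x_i(\pi)-x_j(\pi)\le\epsilon-s(\omega_i+\omega_j)$ for all $i,j$, including $i=j$. Let $\rho$ be the largest slack of any policy, and let $\mathrm{OPT}(s)$ be the largest value of $J$ among policies with slack $s$. The price of fairness at scale $\gamma\in(0,\rho]$ is*
$$\Lambda_\gamma=\big(\mathrm{OPT}(0)-\mathrm{OPT}(\gamma)\big)/\gamma .$$

For equally likely groups, slack $s$ means fairness with tolerance $\epsilon-s$. In general $\eta\le\rho\le\epsilon$. A mixture of policies has the corresponding average of their slacks. Hence $\mathrm{OPT}$ is concave, $\Lambda_\gamma$ is nondecreasing in $\gamma$, and $\Lambda_\gamma\le H/\rho$.

A policy has slack $s$ exactly when there is a *window position* $t$ with
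$$x_z(\pi)\in[t+s\omega_z,\ t+\epsilon-s\omega_z]\quad\text{for all }z. \tag{1}$$
Indeed, one can take $t=\min_z(x_z(\pi)-s\omega_z)$.

The regret is $\mathrm{Reg}(K)=\sum_{k=1}^K(\mathrm{OPT}(0)-J(\pi^k))$. Throughout, $\delta\in(0,1)$, $L=\log(8HSAK/(p_{\min}\delta))$, and $C_1,C_2,\dots$ are suitable absolute constants.

### 2.2 Motivating examples

The following fact covers Example 1.

**Proposition 2.1.** *If $l=r$, then $\Lambda_\rho\le1$.*

*Proof.* The return $x_z$ ranges over an interval with some right endpoint $\bar x_z$, independently for each group. For $0\le s\le\rho$, the largest position at which (1) can hold is $t_s=\min_z(\bar x_z-s\omega_z)$. Thus $\mathrm{OPT}(s)=\sum_zp_z\min\{\bar x_z,\ t_s+\epsilon-s\omega_z\}$. This is 1-Lipschitz in $s$ because $\omega_z\le1/2$. ∎

For Example 2, note that $\mathrm{OPT}$ is the value of a linear program (LP). For all small $\gamma$, LP duality gives optimal multipliers $\lambda_{ij}$ of the fairness constraints such that
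$$\Lambda_\gamma/\sqrt{p_{\min}}=\tfrac12\sum_{i,j}\lambda_{ij}\big(p_i^{-1/2}+p_j^{-1/2}\big).$$
This is the quantity in our regret bound. A rare group contributes to it only through binding constraints.

## 3 Algorithm for unknown transitions and rewards

Once $t$ is fixed, the constraints (1) decouple and all groups can learn in parallel. The outer loop therefore searches for $t$ by bisection.

The algorithm keeps an *anchor* policy $\sigma$ with slack $s$ and value at least $\underline J$. It also keeps polygons $O_z$ that contain all return pairs of group $z$. At accuracy $w$, define
$$W_z(t)=[t+2w\omega_z,\ t+\epsilon-2w\omega_z],\qquad U_z(t)=\max\{y:(x,y)\in O_z,\ x\in W_z(t)\},$$
$$F(t)=\sum_zp_zU_z(t),\qquad T=\{t:F(t)>\underline J+w\bar\omega\},$$
with $\max\emptyset=-\infty$. These always refer to the current $O_z$ and $\underline J$. The routine Refine, given below, *offers* a policy for its group before each episode.

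**Algorithm 1** (Window search). Set $\sigma=\pi^0$, $s=\eta$, $\underline J=-\infty$ and $O_z=[0,H]^2$. Run one *phase* for each $w=H,H/2,\dots,H2^{-\lceil\log_2K\rceil}$. In a phase, set $s\leftarrow\min\{s,w\}$ and repeat the following while $T$ has length at least $w\omega_{\min}$.

1. Let $t$ be the midpoint of $T$. Abandon steps 2 and 3 as soon as $t\notin T$.
2. Let $i$ be the least integer with $2^iw\omega_{\min}\ge H$. For $v=2^iw,2^{i-1}w,\dots,w$, call Refine$(z,v\omega_z)$ for every $z$. Until all these calls have finished, deploy the mixture that follows the offers with probability $q=s/(s+5v)$ and follows $\sigma$ otherwise.
3. Replace $\sigma$ by the final offers. Set $s\leftarrow w$ and $\underline J\leftarrow F(t)-w\bar\omega$.

Deploy $\sigma$ in any episodes left after the last phase.

To describe Refine, fix $z$ and $t$, and write $W=W_z(t)$ and $U=U_z(t)$. Let $\Phi=[-1,1]\times[0,1]$ and $b(\phi)=\min_{x\in W}\phi_1x+\phi_2U$. The *deficit* of a policy with return pair $c=(x,y)$ is
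$$\operatorname{dist}(x,W)+(U-y)_+=\max_{\phi\in\Phi}\ [\,b(\phi)-\langle\phi,c\rangle\,].\tag{2}$$

A *record* is a triple $R=(\pi,\hat c,e)$, and it is *valid* if $\|\hat c-c_z(\pi)\|_1\le e$. The *trivial* estimate $\hat c=(H/2,H/2)$, $e=H$ is always valid. Each group keeps a growing pool of records, which initially holds $\pi^0$ with the trivial estimate. Define
$$f_R(\phi)=b(\phi)-\langle\phi,\hat c\rangle+e,\qquad f=\min_{R\in\text{pool}}f_R,\qquad\Theta=\{\phi\in\Phi:f(\phi)\ge0\}.$$
The functions $f_R$ and $f$ are concave. Call $\theta$ *central* in $\Theta$ if $\theta-\frac14(\psi-\theta)\in\Theta$ for every $\psi\in\Theta$.

A *run* in direction $\theta$ is a fresh copy of the unconstrained learner MVP (Fact A.1) for the reward $\theta_1r+\theta_2l$, with observations rounded as in Appendix A.1. It sees only the episodes handed to it, called its *samples*.

Before its $j$-th sample, a run proposes a policy $\pi_j$ and produces a record $R_j=(\pi_j,\hat c_j,e_j)$. Let $n_j$ be the number of its samples since it last changed policy. If $n_j=0$, the estimate is trivial. Otherwise $\hat c_j$ is the mean return pair of those samples, clipped to $[0,H]^2$, and $e_j=C_1HL/\sqrt{n_j}$.

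**Algorithm 2** (Refine$(z,\nu)$). Let $D=C_2H^3SAL^6$ and $n=\lceil25D/\nu^2\rceil$. Below, $\lambda$ ranges over distributions on the pool. Starting with no open run, repeat:

1. If $\max_\Phi f\le\nu$, finish. From now on, offer the mixture $\lambda$ that minimizes $\max_\Phi\sum_R\lambda_Rf_R$.
2. If no run is open, or its direction is not central in $\Theta$, open a new run in its place. Its budget is $n$ and its direction $\theta$ is the centroid of $\Theta$. Add its first record to the pool.
3. Let $R_j$ be the run's current record and set $\alpha_j=f(\theta)/(f(\theta)+4f_{R_j}(\theta))$. Offer $\pi_j$ with probability $\alpha_j$, and otherwise the mixture $\lambda$ that minimizes $\max_\Phi[\alpha_jf_{R_j}+(1-\alpha_j)\sum_R\lambda_Rf_R]$. Keep this offer until an episode of group $z$ takes its first branch. That episode is the run's $j$-th sample.
4. If $j<n$, add $R_{j+1}$ to the pool. If $j=n$, close the run and intersect $O_z$ with the half-plane
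$$\langle\theta,c\rangle\le\max_{i\le n}\big(\langle\theta,\hat c_i\rangle-e_i\big)+\nu/5.\tag{3}$$

Step 3 is the main device. The policy $\pi_j$ may be very unfair on its own. When $\theta$ is central, policies already in the pool can offset it. Its weight is then limited only by its uncertainty and its suboptimality in direction $\theta$, and MVP controls the sum of both.

**Theorem 3.1** (Fairness violation). *Under Assumption 2.1, with probability at least $1-\delta$, all policies $\pi^1,\dots,\pi^K$ deployed by Algorithm 1 are fair.*

**Theorem 3.2** (Regret bound). *Let $N=C_3H^3SAL^9/p_{\min}$ and $\gamma_k=\sqrt{N/k}$. On the same event, every episode $k$ with $N/(\eta\rho)\le k\le K$ satisfies*
$$J(\pi^k)\ge\mathrm{OPT}(\gamma_k)-\bar\omega\gamma_k.\tag{4}$$
*Moreover, for all $\gamma\in(0,\rho]$,*
$$\mathrm{Reg}(K)=\tilde O\left(\Big(\sum_z\sqrt{p_z}+\frac{\Lambda_\gamma}{\sqrt{p_{\min}}}\Big)\sqrt{H^3SAK}+\frac{H^4SA}{p_{\min}\,\rho\min\{\eta,\gamma\}}\right).\tag{5}$$

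The proofs are in Appendix A. For equally likely groups, the choice $\gamma=\rho$ has two consequences.

- If $l=r$, the regret is $\tilde O(\sqrt{H^3ZSAK}+H^4ZSA/(\rho\eta))$. The leading term is the unconstrained minimax rate.
- For any rewards, combining (5) with $\mathrm{Reg}(K)\le HK$ gives $\tilde O(\sqrt{H^5ZSAK/(\rho\eta)})$, with no additive term. Even when $\rho=\eta$, this improves the bound of Satija et al. by a factor $ZS\sqrt H$.

Every part of (5) is necessary, as we prove in Appendix B.

**Theorem 3.3** (Lower bound). *Fix any frequencies $(p_z)$, and let $S\ge6$, $A\ge2$ and $H\ge3\log_2S$. Fix numbers satisfying*
$$0<\eta,\gamma\le\rho/4,\qquad\rho\le\epsilon\le H/100,\qquad0\le\Lambda\le H/\rho,\qquad K\ge\frac{H^3SA}{p_{\min}\gamma\min\{\eta,\gamma\}}.$$
*Suppose that, on every instance satisfying Assumption 2.1, an algorithm is fair in all $K$ episodes with probability at least $0.9$. Then there is such an instance, with largest slack at least $\rho$ and with $\Lambda_\gamma\le\Lambda$, on which with probability at least $1/3$,*
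$$\mathrm{Reg}(K)=\Omega\left(\Big(\sum_z\sqrt{p_z}+\frac{\Lambda}{\sqrt{p_{\min}}}\Big)\sqrt{H^3SAK}+\frac{H^4SA}{p_{\min}\,\rho\min\{\eta,\gamma\}}\right).$$

## 4 The Markov-policy setting

We now use the exact protocol of Satija et al.: groups are equally likely and every deployed policy is Markov.

At accuracy $w$, let $n_w=C_4HSL/w$ and $\kappa=w/(16H)$. Form the empirical MDP of each group, with one change. When an action is taken, the episode is *killed*, before that step's reward, with probability $\beta=\min\{1,n_w/m\}$. Here $m$ counts the past visits to that group, step, state and action, and $\beta=1$ if $m=0$.

Let $\hat x_z$ and $\hat J$ denote returns in this model. Let $G_z(\pi)$ be the probability of being killed in group $z$, and put $G=\max_zG_z$. Given an anchor $\sigma$, define
$$\mathcal C=\Big\{\pi:\ \max_{i,j}\big(\hat x_i(\pi)-\hat x_j(\pi)\big)\le\epsilon-\tfrac w2,\quad\hat J(\pi)\ge\hat J(\sigma)-\tfrac w4\Big\}.$$

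**Algorithm 3.** Start with $\sigma=\pi^0$ and $w=\eta$. In each episode:

1. If $G(\sigma)\ge\kappa$, deploy $\sigma$.
2. Otherwise, if some Markov $\pi\in\mathcal C$ has $G(\pi)=\kappa$, deploy it.
3. Otherwise, replace $\sigma$ by a Markov maximizer of $\hat J$ over $\mathcal C$, set $w\leftarrow w/4$, rebuild the model and return to step 1.

The loop ends because $G\equiv1$ once $n_w\ge K$. Step 2 amounts to maximizing each $G_z$ over $\mathcal C$, which is an LP in occupancy measures, and interpolating with $\sigma$.

**Theorem 4.1** (Markov policies). *Under Assumption 2.1, with probability at least $1-\delta$, Algorithm 3 is fair in every episode and, for all $\gamma\in(0,\rho]$,*
$$\mathrm{Reg}(K)=\tilde O\left((1+\Lambda_\gamma)\sqrt{H^3Z^2S^2AK}+\frac{H^4Z^2S^2A}{\min\{\eta^2,\rho\gamma\}}\right).$$

The proof is in Appendix C. With $\gamma=\rho$, both terms improve on those of Satija et al.

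## 5 Discussion

The margin of the initial policy governs how long learning takes to start. The long-run cost of staying fair is governed by the price of fairness. Theorems 3.2 and 3.3 determine both effects up to logarithms.

We do not know whether Markov policies alone can attain (5). Our window search also uses the fact that parity is imposed on a single return, and several returns would require a search in higher dimension.

**Broader Impact Statement**

Parity of expected returns does not protect each individual, and it can be achieved by lowering the returns of some groups. A low price of fairness is not evidence that parity is the right requirement for an application.

# A Proofs for the upper bound

## A.1 High probability good event

**Fact A.1** (Zhang et al., 2024, Theorem 1 and Algorithm 1). *Consider an MDP with $S$ states, $A$ actions, horizon $H$, random rewards in $[0,1]$ and i.i.d. initial states. With budget $n$ and confidence $\delta'$, MVP has regret $O\big(\sqrt{H^3SAn\log^5(HSAn/\delta')}\big)$ with probability at least $1-\delta'$. It changes policy only when the visit count of a step, state and action reaches a power of two, hence at most $HSA(1+\log_2n)$ times.*

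This regret is measured at the realized initial states. By Azuma's inequality, the same bound holds for expected returns.

**Rounding.** Let $B=1+\sqrt L$. Each observed reward is clipped to $[-B,B]$ and then rounded at random, without bias, to $\pm B$. Clipping changes the conditional mean by at most $2\int_{\sqrt L}^\infty e^{-u^2}du\le e^{-L}$.

Each rounded value can therefore be coupled with a $\pm B$ variable that has exactly the right conditional mean, so that the two differ with probability at most $e^{-L}$. We analyze the exact variables $\tilde r,\tilde l$. This costs at most $2HKe^{-L}\le\delta/4$ in probability.

Records are computed from $\tilde r,\tilde l$. A run receives a Bernoulli reward with parameter $\frac12+(\theta_1\tilde r+\theta_2\tilde l)/(4B)$. It thus faces an ordinary MDP whose rewards are Bernoulli with mean $\frac12+(\theta_1r+\theta_2l)/(4B)$.

Let $g_z(\theta)=\max_\pi\langle\theta,c_z(\pi)\rangle$. The **good event** $\mathcal E$ consists of the success of the coupling and the following three statements.

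- **(E1)** Every record is valid.
- **(E2)** The records of every run, complete or not, satisfy $\sum_j[g_z(\theta)-\langle\theta,\hat c_j\rangle+e_j]\le\sqrt{Dn}$.
- **(E3)** Every wait in step 3 of Refine, complete or not, lasts at most $2L/(p_zq\alpha_j)$ episodes.

**Lemma A.1.** *$\Pr(\mathcal E)\ge1-\delta$.*

*Proof.* Each group opens at most one run before each episode, so there are at most $ZK$ runs. Since $\nu\ge H\sqrt{p_{\min}}/(4K)$, every budget satisfies $\log n=O(L)$.

Whether an episode is a sample is decided before its trajectory is drawn. Complete each interrupted run with fictitious samples. Conditionally on the history at its opening, a run is then an ordinary execution of MVP.

Azuma's inequality, with a union bound over runs and over intervals of consecutive samples, gives (E1) except with probability $\delta/4$.

Apply Fact A.1 with $\delta'=\delta/(8ZK)$. Except with probability $\delta/4$, every run satisfies
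$$\sum_{j\le n}\big[g_z(\theta)-\langle\theta,c_z(\pi_j)\rangle\big]=O\big(B\sqrt{H^3SAnL^5}\big),$$
and all terms of this sum are nonnegative. A stretch of $m$ samples with an unchanged policy contributes $O(HL\sqrt m)$ to $\sum_je_j$. There are $O(HSAL)$ stretches, so Cauchy–Schwarz gives $\sum_je_j=O(\sqrt{H^3SAnL^3})$. By (E1), the $j$-th term of (E2) exceeds the $j$-th term above by at most $2e_j$. This gives (E2).

Finally, a wait ends in each episode with probability at least $\vartheta=p_zq\alpha_j$, which is constant during the wait. It lasts more than $\lceil L/\vartheta\rceil$ episodes with probability at most $e^{-L}$. A union bound over groups and starting episodes gives (E3) except with probability $\delta/4$. ∎

We work on $\mathcal E$ for the rest of Appendix A.

## A.2 Supporting results

**Lemma A.2.** *The centroid $\theta$ of a planar convex body $\Theta$ is central in $\Theta$. If $\theta$ is not central in a compact convex set $\Theta'\subseteq\Theta$, then $\operatorname{area}(\Theta')\le\frac{31}{32}\operatorname{area}(\Theta)$.*

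*Proof.* Translate so that $\theta=0$. The classical centroid inequality in the plane states that $-\frac12\Theta\subseteq\Theta$ (see Bonnesen and Fenchel, 1934). This proves the first claim. It also shows that the symmetric set $Q=\Theta\cap(-\Theta)$ contains $\frac12\Theta$.

Take $\psi\in\Theta'$ with $\xi=-\psi/4\notin\Theta'$. Then $\xi\in\frac12Q$, so $\xi+\frac12Q\subseteq\Theta$. Some half-plane bounded by a line through $\xi$ misses $\Theta'$. It contains half of $\xi+\frac12Q$, which is an area of $\frac18\operatorname{area}(Q)\ge\frac1{32}\operatorname{area}(\Theta)$. ∎

**Lemma A.3** (Offsetting). *Suppose that $\max_\Phi f>0$ and that $\theta$ is central in $\Theta$. Then $f(\theta)\ge\frac15\max_\Phi f$. Moreover, for any record $R$ in the pool and $\alpha=f(\theta)/(f(\theta)+4f_R(\theta))$,*
$$\max_\Phi\,[\alpha f_R+(1-\alpha)f]\le\tfrac94\max_\Phi f .$$

*Proof.* Consider a point $\phi=\theta+\mu(\psi-\theta)\in\Phi$ with $\psi\in\Theta$ and $\mu\ge1$. Put $\psi'=\theta-\frac14(\psi-\theta)\in\Theta$, so that $\theta=(\phi+4\mu\psi')/(1+4\mu)$. Both $f$ and $f_R$ are concave and nonnegative at $\psi'$. Hence
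$$f(\phi)\le(1+4\mu)f(\theta),\qquad f_R(\phi)\le(1+4\mu)f_R(\theta).$$
Taking $\mu=1$ and $\phi$ a maximizer of $f$ gives the first claim. With $\tau=f(\theta)/(4f_R(\theta))$, the second inequality becomes $\tau f_R(\phi)\le(\mu+\frac14)f(\theta)$.

If $\phi\in\Theta$, take $\mu=1$. Then $f(\phi)+\tau f_R(\phi)\le\frac94\max_\Phi f$.

If $\phi\in\Phi\setminus\Theta$, choose $\psi$ on the segment from $\theta$ to $\phi$ with $f(\psi)=0$. Concavity gives $f(\phi)\le-(\mu-1)f(\theta)$, so $f(\phi)+\tau f_R(\phi)\le\frac54f(\theta)$.

The result follows because $\alpha f_R+(1-\alpha)f=(f+\tau f_R)/(1+\tau)$. ∎

**Lemma A.4** (Guarantee for Refine). *The polygon $O_z$ always contains every $c_z(\pi)$. In each call Refine$(z,\nu)$, every offer has deficit at most $5\nu$ and the final offer has deficit at most $\nu$. The call stays unfinished for $O(L^2D/(p_zq\nu^2))$ episodes.*

*Proof.* **Part 1: polygons.** In a completed run, the smallest of the $n$ terms in (E2) is at most $\sqrt{D/n}\le\nu/5$. So the right side of (3) is at least $g_z(\theta)$, and no return pair is removed.

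**Part 2: deficits.** While $t$ and $w$ are fixed, the pool grows and $U$ decreases. Thus $f$ decreases pointwise and $\Theta$ shrinks.

Since $t\in T$, the interval $W$ meets $[0,H]$ and $0\le U\le H$. The trivial record therefore gives $\max f\le2H$. At the first scale $v$ this is at most $2\nu$. At later scales, $\max f\le2\nu$ because the preceding call finished. So $\max f\le2\nu$ throughout the call.

By (2) and (E1), a mixture of records with weights $\lambda$ has deficit at most $\max_\Phi\sum_R\lambda_Rf_R$. The sum is linear in $\lambda$ and concave in $\phi$. By the minimax theorem, the minima in steps 1 and 3 equal $\max f$ and $\max[\alpha_jf_{R_j}+(1-\alpha_j)f]$ respectively. The first is at most $\nu$.

A run's first record is trivial and does not change $f$, so $\theta$ is central whenever step 3 is reached. Lemma A.3 then bounds the second minimum by $\frac94\cdot2\nu\le5\nu$.

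**Part 3: number of runs.** Suppose that a run completes and $t$ is not abandoned. Some point $(x,U)$ with $x\in W$ satisfies (3), so $b(\theta)$ is at most the right side of (3). Hence $f(\theta)\le\nu/5$. By Lemma A.3, either the call finishes or $\theta$ is no longer central.

A run is therefore succeeded by another only when its direction has ceased to be central. By Lemma A.2, the area of $\Theta$ is multiplied by at most $31/32$ between consecutive openings.

At each opening, $f(\phi^*)>\nu$ for some $\phi^*$, and in particular $\nu<2H$. Also $f\ge-3H$ on $\Phi$, because $W\subseteq[-H,2H]$ and $\hat c\in[0,H]^2$. By concavity, $\Theta$ contains $\phi^*+\frac\nu{5H}(\Phi-\phi^*)$. The number of runs is thus $O(\log(5H/\nu))=O(L)$.

**Part 4: duration.** In step 3 we have $f_{R_j}(\theta)\ge f(\theta)>\nu/5$, so $1/\alpha_j\le25f_{R_j}(\theta)/\nu$. Validity of the records gives $b(\theta)-g_z(\theta)\le f(\theta)\le2\nu$. Therefore
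$$f_{R_j}(\theta)\le2\nu+\big[g_z(\theta)-\langle\theta,\hat c_j\rangle+e_j\big].$$
By (E2), each run has $\sum_j1/\alpha_j\le25(2n+\sqrt{Dn}/\nu)\le55n=O(D/\nu^2)$. By (E3), it lasts $O(LD/(p_zq\nu^2))$ episodes. Part 3 completes the proof. ∎

## A.3 Proof for Theorem 3.1

We first check that $\sigma$ always has slack $s$ and satisfies $J(\sigma)\ge\underline J$. This holds initially. At a replacement, the offer of group $z$ has deficit at most $w\omega_z$ by Lemma A.4. So
$$x_z\in[t+w\omega_z,\ t+\epsilon-w\omega_z],\qquad y_z\ge U_z(t)-w\omega_z .$$
The new anchor thus has slack $w$ and value at least $F(t)-w\bar\omega$. Since $t\in T$ before the replacement, $\underline J$ only increases.

At scale $v$, all offers have deficit at most $5v\omega_z$. Together they form a policy with slack $-5v$ and value at least $F(t)-5v\bar\omega\ge\underline J-5v\bar\omega$. The deployed mixture has slack $(1-q)s-5vq=0$, so it is fair. The anchor deployed after the last phase is also fair. ∎

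Since $5vq\le s\le w$, the same argument shows that every episode of phase $w$ satisfies
$$J(\pi^k)\ge\underline J-w\bar\omega.\tag{6}$$

## A.4 Proof for Theorem 3.2

**Lemma A.5.** *There is $N_1=O(L^3D/p_{\min})$ such that phase $w$ lasts at most $N_1/(sw)$ episodes, where $s\in[\min\{\eta,w\},w]$ is the value set at its start. If $3w\le\rho$, the phase ends with $\underline J\ge\mathrm{OPT}(3w)-w\bar\omega$ and $s=w$.*

*Proof.* Each $U_z$ is concave, being a partial maximum of a linear function over a convex set. So $T$ is an interval. It lies in $[-H,H]$ and only shrinks during the phase. Each attempt, abandoned or not, ends with its midpoint $t$ outside $T$. The length of $T$ therefore at least halves, and there are $O(L)$ attempts.

At scale $v$ we have $p_z(v\omega_z)^2=p_{\min}v^2/4$ for every $z$, and $1/q\le6v/s$. The groups work in parallel, so by Lemma A.4 the scale lasts $O(L^2D/(p_{\min}sv))$ episodes. Summing over scales and attempts gives the first claim, since $s$ does not decrease within a phase.

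Now let $\pi$ attain $\mathrm{OPT}(3w)$, with window position $t^*$ in (1). If $|t-t^*|\le w\omega_{\min}$, then $x_z(\pi)\in W_z(t)$ for all $z$, so $F(t)\ge J(\pi)$. At the end of the phase, $T$ is too short to contain all such $t$. Hence $\underline J+w\bar\omega\ge\mathrm{OPT}(3w)$. In particular $\underline J$ is finite, so the anchor has been replaced in this or an earlier phase, and $s=w$. ∎

Let $w_1$ be the largest number of the form $H2^{-m}$ with $3w_1\le\rho$. Then $w_1>\rho/6$. The phases with $w\ge w_1$ last in total at most
$$N_1\sum_{w\ge w_1}\Big(\frac1{w^2}+\frac1{\eta w}\Big)\le\frac{48N_1}{\rho^2}+\frac{12N_1}{\eta\rho}\le\frac{60N_1}{\eta\rho}$$
episodes. Each later phase lasts at most $N_1/w^2$.

Choose $C_3$ so that $N\ge\max\{120N_1,36H^2\}$, and let $k\ge N/(\eta\rho)$. Note that $\gamma_k\le\rho$.

If episode $k$ lies in phase $w$, then $w<w_1$ and $k\le k/2+\frac43N_1/w^2$. This gives $6w\le\gamma_k$. Applying Lemma A.5 to phase $2w$ and then (6), we get
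$$J(\pi^k)\ge\mathrm{OPT}(6w)-3w\bar\omega,$$
which implies (4).

If episode $k$ comes after the last phase, that phase has $w\le H/K\le\gamma_k/6$. Then (4) follows from Lemma A.5 and $J(\sigma)\ge\underline J$.

It remains to sum. The episodes before $N/(\eta\rho)$ cost at most $H$ each. By (4), each later episode costs at most $(\bar\omega+\Lambda_{\gamma_k})\gamma_k$. We have $\Lambda_{\gamma_k}\le\Lambda_\gamma$ when $k\ge N/\gamma^2$, and $\Lambda_{\gamma_k}\le H/\rho$ otherwise. Since $\sum_{k\le m}\gamma_k\le2\sqrt{Nm}$,
$$\mathrm{Reg}(K)\le\frac{HN}{\eta\rho}+2(\bar\omega+\Lambda_\gamma)\sqrt{NK}+\frac{2HN}{\rho\gamma}.\tag{7}$$
Substituting $\bar\omega=\frac12\sqrt{p_{\min}}\sum_z\sqrt{p_z}$ gives (5). ∎

# B Proof for Theorem 3.3

We obtain each term on a separate instance. The largest of them gives the theorem. Rewards in these instances are noiseless.

**The tree MDP.** We use the construction of Domingues et al. (2021). Let $\bar H=\lfloor H/3\rfloor\ge H/4$, and let $m\ge1$ be the largest integer with $2^{m+1}+2\le S$. The agent leaves a waiting state at a step of its choice among the first $\bar H$, then descends a deterministic binary tree with $2^m$ leaves. Its action at the leaf sends it to a good or a bad absorbing state. The good state pays 1 in each of the last $\bar H$ steps, and it is reached before them because $\bar H\ge m+1$.

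Call a triple (departure step, leaf, action) an *arm*. There are $M+1=\bar H2^mA$ arms, where $M\ge7$ and $M$ is of order $HSA$. An arm with *offset* $u$ reaches the good state with probability $\frac12+u/\bar H$, so its return is $\bar H/2+u$.

All offsets below have absolute value at most $\rho\le\bar H/25$. The KL divergence between arms with offsets $u$ and $u'$ is therefore at most $6(u-u')^2/\bar H^2$. Put
$$N_0=\frac{M\bar H^2}{40p_{\min}},\qquad\Delta=\sqrt{N_0/K}.$$
Then $N_0$ is of order $H^3SA/p_{\min}$, and the assumption on $K$ gives $\Delta\le\gamma$.

**Part 1: the price and the additive term.** Give a rarest group the tree MDP with reward $r$, and set $l=0$ there. Arm 0 has offset $\eta$. In the *null instance*, arms $1,\dots,M$ have offset $u$. *Instance $i$* differs only in that arm $i$ has offset $\rho$.

Every other group chooses, at its first step, between two absorbing states. The *plain* one gives the return pair $(\bar H/2+\epsilon,\,0)$, and the *profitable* one gives $(\bar H/2+\epsilon+d,\,Y)$. The policy $\pi^0$ plays arm 0 and plain, and it satisfies Assumption 2.1 in all instances.

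We use three choices of $(u,d,Y)$. The last two columns are explained below.

| | $u$ | $d$ | $Y$ | $\ell$ | $\chi$ |
|---|---|---|---|---|---|
| (a) | $\rho-\Delta$ | $\rho$ | $\Lambda\rho/2$ | $\Lambda\Delta/4$ | $1$ |
| (b) | $\rho-2\gamma$ | $\rho-\gamma$ | $H/2$ | $H\gamma/(4\rho)$ | $1$ |
| (c) | $-\rho$ | $\rho/2$ | $H/2$ | $H/8$ | $\eta/\rho$ |

In instance $i$, arm $i$ with plain has slack $\rho$. Arm $i$ with profitable has slack $\rho-d\ge0$ and attains the largest possible value, $(1-p_{\min})Y$. Thus $\Lambda_\gamma\le Y/\rho\le\Lambda$ in case (a), and $\Lambda_\gamma=0$ in cases (b) and (c).

Consider a policy that is fair in the null instance, and let $o\le\max\{u,\eta\}$ be its mean offset there. Fairness forces $o\ge0$, and every other group chooses profitable with probability at most $o/d$. In instance $i$, this policy therefore loses at least
$$\tfrac Y2\big(1-\max\{u,\eta\}/d\big)\ge\ell .$$
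It also gives arms $1,\dots,M$ total probability at most $\chi$. In case (c) this follows from $o\ge0$.

Let $n=\lfloor N_0/(\chi(\rho-u)^2)\rfloor$. Our assumptions give $1\le n\le K$. Let $E$ be the event that $\pi^1,\dots,\pi^n$ are all fair for the null instance. It has probability at least $0.9$ in that instance.

Stop the algorithm after $n$ episodes, or just before it first deploys a policy that is unfair for the null instance. In the null instance, some arm $i\ge1$ is played at most $np_{\min}\chi/M$ times in expectation before stopping. By the chain rule, the KL divergence from the stopped null process to the stopped process of instance $i$ is at most $6/40$.

The event $E$ is determined by the stopped process. By Pinsker's inequality, it has probability at least $0.9-0.28$ in instance $i$. So with probability at least $1/2$ in instance $i$, the event $E$ occurs and all $K$ policies are fair.

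In that case the first $n$ episodes cost at least $n\ell$, and the others have nonnegative regret. In the three cases, $n\ell$ is of order
$$\Lambda\sqrt{N_0K},\qquad\frac{HN_0}{\rho\gamma},\qquad\frac{HN_0}{\rho\eta}.$$

**Part 2: the unconstrained term.** Set $r=0$, so that every policy has slack $\epsilon$ and the price is zero. Give every group the tree MDP with reward $l$. In group $z$, one of the arms $1,\dots,M$, chosen uniformly and independently, has offset $\Delta_z=\Delta\sqrt{p_{\min}/p_z}$. All other offsets are zero.

Fix the special arms of the other groups, and compare with the instance in which group $z$ has none. The KL divergence, averaged over the special arm of group $z$, is at most $6Kp_z\Delta_z^2/(M\bar H^2)=6/40$. By the inequalities of Pinsker and Jensen, the time-averaged probability that the policies give to this arm has expectation at most $1/M+0.28\le1/2$.

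Let $R=K\sum_zp_z\Delta_z$. Then $\mathbb E\,\mathrm{Reg}(K)\ge R/2$ and $0\le\mathrm{Reg}(K)\le R$. For some choice of special arms, it follows that $\mathrm{Reg}(K)\ge R/4$ with probability at least $1/3$. Finally, $R$ is of order $\sum_z\sqrt{p_z}\sqrt{H^3SAK}$. ∎

# C Proof for Theorem 4.1

A *phase* is now the set of episodes with a given $w$. An empirical distribution $\hat P$ of $m$ draws from a distribution $P$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat P\|P)>u)\le(m+1)^Se^{-mu}$, by the method of types. Combine this with sub-Gaussian concentration and a union bound. With probability at least $1-\delta/2$, every estimate based on $m\ge1$ visits has transition divergence $O(SL/m)$ and reward errors $O(\sqrt{L/m})$. We work on this event.

**Part 1: accuracy.** Fix a group $z$ and a policy, possibly a mixture. Compare the killed empirical model with the true MDP under the same killing probabilities. Let $G'_z$ be the probability of being killed in the latter.

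A transition or reward occurs only where $\beta<1$, and there $1/m=\beta/n_w$. Also, $G_z$ is the expected sum of $\beta$ along a trajectory of the killed empirical model. By the chain rule, the KL divergence from the empirical trajectory law to the true killed one is
$$\mathsf d=O(SLG_z/n_w)=O\big(wG_z/(C_4H)\big).$$
For large $C_4$, we have $\mathsf d\le G_z/2$. The Donsker–Varadhan inequality, applied to the indicator of being killed, gives $G_z\le\mathsf d+(e-1)G'_z$. Hence
$$G_z\le4G'_z.\tag{8}$$

An estimated return differs from the true return for three reasons.

- Reward estimates contribute $O(\sqrt{HLG_z/n_w})$, by Cauchy–Schwarz.
- Transition estimates contribute at most $H\sqrt{\mathsf d}$, by Pinsker's inequality.
- Killing contributes at most $HG'_z\le HG_z+H\sqrt{\mathsf d}$.

If $G_z\le\kappa$, the total is at most $w/16+O(w/\sqrt{C_4})$. For large $C_4$, we conclude that
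$$G(\pi)\le\kappa\quad\Longrightarrow\quad\text{all estimated returns of }\pi\text{ are within }w/8\text{ of the true ones.}\tag{9}$$

**Part 2: fairness and value.** We show by induction that $\sigma$ has slack $w$. This holds initially. A policy deployed in step 1 is then fair. By (9), a policy deployed in step 2 has slack $w/4$ and value at least $J(\sigma)-w/2$.

Suppose that step 3 is reached. Then $G(\sigma)<\kappa$, and $\sigma\in\mathcal C$ by (9). In the killed empirical model, every mixture has the occupancy measure of some Markov policy. So no mixture in $\mathcal C$ has $G=\kappa$. Since $\mathcal C$ is convex and $G$ is continuous, $G<\kappa$ on all of $\mathcal C$.

Let $\pi^\circ$ attain $\mathrm{OPT}(w)$. Every mixture of $\sigma$ and $\pi^\circ$ has slack $w$ and value at least $J(\sigma)$. If such a mixture has $G\le\kappa$, then (9) places it in $\mathcal C$. So none of them has $G=\kappa$. By continuity $G(\pi^\circ)<\kappa$, and therefore $\pi^\circ\in\mathcal C$.

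By (9), the new anchor has slack $w/4$ and value at least $\mathrm{OPT}(w)-w/4$. This completes the induction. It also shows that every episode of a phase $w<\eta$ satisfies
$$J(\pi^k)\ge\mathrm{OPT}(4w)-2w.\tag{10}$$

**Part 3: phase lengths.** Let $X_k$ be the minimum of 1 and the sum of $\beta$ along the real trajectory of episode $k$. Every deployed policy has $G\ge\kappa$. By (8), the conditional mean of $X_k$ is at least $\max_zG'_z/Z\ge\kappa/(4Z)$.

Each visit increases the corresponding count by one. Within a phase, therefore,
$$\sum_kX_k\le ZSAH\big(1+n_w(1+\log K)\big).$$
By the multiplicative martingale inequality, with probability at least $1-\delta/2$, the conditional means sum to at most $2\sum_kX_k+O(L)$ on every interval of episodes. So phase $w$ lasts
$$O(Z^2SAHn_wL/\kappa)=O(H^3Z^2S^2AL^2/w^2)$$
episodes.

Let $N'=C_5H^3Z^2S^2AL^2$. Every episode $k\ge N'/\eta^2$ then lies in a phase with $4w\le\sqrt{N'/k}\le\eta$. For these episodes, (10) gives (4) with $N'$ in place of $N$ and $\bar\omega=1/2$. Summing as in (7),
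$$\mathrm{Reg}(K)\le\frac{HN'}{\eta^2}+(1+2\Lambda_\gamma)\sqrt{N'K}+\frac{2HN'}{\rho\gamma}.\qquad∎$$
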